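# Tight Complexity of SVRG and SAGA for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2017) showed that SVRG and SAGA converge linearly on a saddle-point form of policy evaluation, even without strong convexity in the primal variables. We determine exactly how the speed of these algorithms depends on conditioning. For $n$ transitions and primal and dual condition numbers $\kappa_\theta$ and $\kappa_w$, the known bound is $O(n+\kappa_\theta^2\kappa_w^3)$ gradient evaluations per digit of accuracy. We show that different step sizes reduce this to $O(n+\mathcal K)$, where

$$\mathcal K=\kappa_\theta+\kappa_w+\min\bigl\{\kappa_\theta\,\kappa_w^{1/2},\ n^{1/2}\kappa_\theta^{3/4}\kappa_w^{1/4}\bigr\}.$$

We then construct a dataset with three features on which *no* constant step sizes and *no* epoch length improve on $\mathcal K$ in mean square. For on-policy data with discount factor $\gamma$, the exact worst-case term is $\kappa_w/(1-\gamma)^2$, which is linear in the feature condition number.

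## 1 Introduction

Many reinforcement-learning systems store transitions and reuse them to estimate the value function of a policy. With linear features, a standard estimate is the minimizer of the empirical mean squared projected Bellman error (EM-MSPBE). Du et al. (2017) wrote this problem as a finite-sum saddle point and solved it with primal-dual versions of SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014). Their methods have cheap iterations and converge linearly on off-policy data. Unlike those of Balamurugan & Bach (2016), they need no primal regularization.

The rate in that analysis is quadratic in one condition number and cubic in the other. Du & Hu (2019) extended linear convergence beyond quadratic objectives, and Peng et al. (2020) reduced the cost of the full-gradient passes. Mustafin et al. (2024) singled out the quadratic dependence as a main weakness. They removed it for trajectory data by switching to a different algorithm, TD-SVRG. To our knowledge, the true dependence of the primal-dual methods has remained unknown.

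In this paper we find it, up to absolute constants, for all relative sizes of $n$, $\kappa_\theta$ and $\kappa_w$. Our results differ from the closest earlier work in three ways.

- The term $\kappa_\theta^2\kappa_w^3$ falls to at most $O(\kappa_w+\kappa_\theta\sqrt{\kappa_w})$, with no change to the algorithms except their parameters. Unlike the guarantee for TD-SVRG, this holds on arbitrary data. When $\kappa_\theta=\kappa_w=\kappa$ and $\kappa\ll n\ll\kappa^2$, our bound is also polynomially smaller than the one for variance-reduced extragradient methods (Alacaoglu & Malitsky, 2022; Lu & Yang, 2021).
- The fractional exponents are necessary. Oracle lower bounds for policy evaluation (Li et al., 2021) and for bilinearly coupled problems (Kovalev & Borodich, 2024; Li & Grigas, 2026) count the steps needed to discover the solution. Ours comes from an instability, in which sampling noise feeds back between two modes that are uncoupled on average.
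- On on-policy data, the primal-dual methods are linear in the feature condition number, just as TD-SVRG is.

Several of our tools are borrowed. Energies with a primal-dual cross term appear in Qu & Li (2019). Comparing a noise covariance with a damping matrix is familiar from least squares (Bach & Moulines, 2013). The instability proof is in the spirit of mean-square small-gain theorems (Lu & Skelton, 2002). The main new step in the upper bound splits the error into two processes, and controls one in operator norm and the other in trace norm.

## 2 Preliminaries

### 2.1 Saddle-point form of EM-MSPBE

The data are $n$ transitions with features $\phi_t,\phi_t'\in\mathbb R^d$ and rewards $r_t$. Write $\operatorname{avg}_t$ for $\frac1n\sum_{t=1}^n$, and let

$$\psi_t=\phi_t-\gamma\phi_t',\qquad A=\operatorname{avg}_t\phi_t\psi_t^\top,\qquad b=\operatorname{avg}_t r_t\phi_t,\qquad C=\operatorname{avg}_t\phi_t\phi_t^\top .$$

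Off-policy importance ratios can be absorbed into $\psi_t$ and $r_t$. Minimizing the regularized EM-MSPBE, $\frac12\|A\theta-b\|_{C^{-1}}^2+\frac\rho2\|\theta\|^2$, is equivalent to solving

$$\min_\theta\max_w\ \frac\rho2\|\theta\|^2+w^\top(b-A\theta)-\frac12w^\top Cw .$$

Let $(\theta_\star,w_\star)$ be the solution, and let $H=\rho I+A^\top C^{-1}A$.

**Assumption 1.** We have $\|\phi_t\|\le1$, $\|\psi_t\|\le1$ and $0\le\rho\le1$. Also $C\succeq\lambda I$ and $H\succeq\mu I$ for some $\lambda,\mu>0$.

The upper bounds are a normalization, obtained by rescaling $\theta$ and $w$. We define

$$\kappa_\theta=\frac1\mu,\qquad \kappa_w=\frac1\lambda,\qquad \Gamma=\min\bigl\{\kappa_\theta\kappa_w^{1/2},\ n^{1/2}\kappa_\theta^{3/4}\kappa_w^{1/4}\bigr\},\qquad \mathcal K=\kappa_\theta+\kappa_w+\Gamma .$$

The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only absolute constants.

### 2.2 SVRG and SAGA

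The gradient operator of sample $t$ at the $j$-th iterate is

$$B_t^j=\begin{bmatrix}\rho\theta_j-\psi_t\phi_t^\top w_j\\ \phi_t(\psi_t^\top\theta_j+\phi_t^\top w_j-r_t)\end{bmatrix}.$$

Both algorithms draw independent uniform indices $t_0,t_1,\dots$ and iterate

$$\begin{bmatrix}\theta_{k+1}\\ w_{k+1}\end{bmatrix}=\begin{bmatrix}\theta_k\\ w_k\end{bmatrix}-\begin{bmatrix}\sigma_\theta I&0\\0&\sigma_wI\end{bmatrix}\Bigl(B_{t_k}^k-B_{t_k}^{\tau(k,t_k)}+\operatorname{avg}_tB_t^{\tau(k,t)}\Bigr).\tag{1}$$

They differ in the time $\tau(k,t)$ at which the reference gradient is taken.

- **SVRG** with epoch length $N$ uses $\tau(k,t)=N\lfloor k/N\rfloor$.
- **SAGA** uses the last $j<k$ with $t_j=t$, or $0$ if there is none.

These are Algorithms 2 and 3 of Du et al. (2017). We charge $n+N$ units of *work* for an SVRG epoch and one unit for a SAGA iteration. Each unit costs $O(d)$ operations.

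Du et al. fix the ratio $\sigma_w/\sigma_\theta=8\lambda_{\max}(H)/\lambda_{\min}(C)$, which makes the eigenvalues of the mean iteration real. Their condition term is $\kappa(C)L_G^2/\lambda_{\min}^2(H)$, where $L_G$ is a smoothness constant that depends on this ratio. Under Assumption 1, $L_G=O(\kappa_w)$, so the term is $O(\kappa_\theta^2\kappa_w^3)$. It has exactly this order on the dataset of Section 4.

## 3 An Improved Convergence Rate

We measure the error by $\mathcal E_k=\mu\|\theta_k-\theta_\star\|^2+\lambda\|w_k-w_\star\|^2$. The following result is proved in Appendices A and B.

**Theorem 1 (Upper bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose Assumption 1 holds and $T\ge c_0(n+\mathcal K)$. Run SAGA, or SVRG with $N=n$, using*

$$\sigma_\theta=\kappa_\theta/T,\qquad \sigma_w=\kappa_w/T .$$

*Then $\mathbb E[\mathcal E_k]\lesssim Te^{-c_1k/T}\mathcal E_0$ for all $k$. In particular, $\mathbb E[\mathcal E_k]\le\epsilon\,\mathcal E_0$ can be reached with work*

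$$O\Bigl((n+\mathcal K)\log\frac{n+\mathcal K}{\epsilon}\Bigr).$$

The step-size ratio is now $\mu/\lambda$, so the mean iteration may oscillate. The proof needs $T\ge n$, both step sizes below a small constant, and

$$\sigma_\theta^2\,\sigma_w\,\min\{T,\ n+\sigma_\theta n^2\}\ \text{ below a small constant.}\tag{2}$$

Informally, (2) is the gain of a round trip. A primal error creates noise in the dual update, and the resulting dual error creates noise in the primal update. The minimum measures how long a primal disturbance keeps the iterate away from its reference point. Its two branches give the two branches of $\Gamma$.

## 4 A Matching Lower Bound

We say that a run has *time constant* $K$ if there is a finite $R$ such that

$$\mathbb E\bigl[\|\theta-\theta_\star\|^2+\|w-w_\star\|^2\bigr]\le Re^{-m/K}$$

whenever an SVRG epoch or a SAGA iteration ends after $m$ units of work. The factor $R$ may depend on the data and on all parameters. Theorem 1 gives time constant $O(n+\mathcal K)$, and the guarantees of Du et al. are also of this form.

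**Theorem 2 (Lower bound).** *Let $n$ be a multiple of $5$, let $\kappa_\theta,\kappa_w\ge15$, and let $\gamma\in(0,1)$. There is a dataset with $d=3$ and $\rho=0$ that satisfies Assumption 1 and has the following property. For all $\sigma_\theta,\sigma_w>0$ and all $N\ge1$, if SVRG or SAGA started at zero has time constant $K$, then $K\gtrsim\mathcal K$.*

The dataset does not depend on the algorithm or its parameters, so tuning on the data does not help. Put $c_*=\min\{1/5,(\kappa_\theta/\Gamma)^2\}$, and note that $c_*\ge\lambda$. The dataset has $n/5$ transitions of each of the following types.

| Type | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\phi_t$ | $e_1$ | $\sqrt{5c_*}\,e_2$ | $\sqrt{5\lambda}\,e_3$ | $e_1$ | $e_1$ |
| $\psi_t$ | $e_1$ | $e_2$ | $\sqrt{5\mu}\,e_3$ | $e_2$ | $-e_2$ |

We set $\phi_t'=(\phi_t-\psi_t)/\gamma$ and $r_t=\psi_t^\top\mathbf 1$. Then $\theta_\star=\mathbf 1$, $w_\star=0$, and

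$$C=\operatorname{diag}\bigl(\tfrac35,c_*,\lambda\bigr),\quad A=\operatorname{diag}\bigl(\tfrac15,\sqrt{c_*/5},\sqrt{\lambda\mu}\bigr),\quad H=\operatorname{diag}\bigl(\tfrac1{15},\tfrac15,\mu\bigr).\tag{3}$$

The third coordinate converges slowly unless both step sizes are large. Types 4 and 5 cancel in $A$, but they pass noise between the first two coordinates. Appendix C shows that this exchange is unstable at the step sizes needed to beat $\Gamma$.

The same proof shows that the original step-size ratio forces $K\gtrsim\kappa_\theta\kappa_w$ on this dataset. Changing the ratio is therefore necessary for Theorem 1.

## 5 Comparison of Complexity Bounds

Table 1 lists guarantees that apply to arbitrary data.

**Table 1.** Work per digit of accuracy under Assumption 1, ignoring constants and logarithmic factors.

| Method and analysis | Bound |
|---|---|
| Batch primal-dual gradient (Du et al., 2017) | $n\kappa_\theta\kappa_w$ |
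| SVRG / SAGA (Du et al., 2017) | $n+\kappa_\theta^2\kappa_w^3$ |
| Restarted variance-reduced extragradient, $\rho=0$ | $n+\sqrt{n\kappa_\theta\kappa_w}$ |
| SVRG / SAGA (Theorem 1) | $n+\mathcal K$ |

The third row applies the method of Alacaoglu & Malitsky (2022) to the bilinear function $w^\top(b-A\theta)$, with restarts as in Lu & Yang (2021). Its bound is $n+\sqrt n/\sigma_{\min}(A)$. In general $\sigma_{\min}(A)\ge\sqrt{\lambda\mu}$, with equality in (3).

When $\kappa_\theta=\kappa_w=\kappa$, our bound becomes $n+\kappa\sqrt{\min\{\kappa,n\}}$. At $n=\kappa^{3/2}$, the last three rows are of order $\kappa^5$, $\kappa^{7/4}$ and $\kappa^{3/2}$. Thus a constant number of passes per digit suffices once $n\ge\kappa^{3/2}$, whereas the extragradient bound requires $n\ge\kappa^2$. The extragradient bound can be the smaller one when the two condition numbers are very different.

## 6 Extension to On-Policy Data

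Call a dataset *on-policy* if it has no importance ratios and $\operatorname{avg}_t\phi_t'\phi_t'^\top\preceq C$. This holds for any union of closed trajectories and complete episodes, when terminal states have zero features. Such data limit the feedback described above, as Appendix D shows.

**Theorem 3 (On-policy data).** *Let $\rho=0$.*

*(a) On on-policy data satisfying Assumption 1, the bound on $\mathbb E[\mathcal E_k]$ in Theorem 1 holds whenever*

$$T\ge c_0\Bigl(n+\kappa_\theta+\frac{\kappa_w}{1-\gamma}\Bigr).$$

*Moreover, one can always take $\kappa_\theta=\kappa_w/(1-\gamma)^2$.*

*(b) For $n$ a multiple of $4$ and $\kappa_w\ge32$, there is such a dataset on which every time constant of SVRG or SAGA started at zero satisfies $K\gtrsim\kappa_w/(1-\gamma)^2$.*

For tabular features with smallest state frequency $\pi_{\min}$, Mustafin et al. (2024) list the condition term of primal-dual SVRG as $(1-\gamma)^{-2}\pi_{\min}^{-4}$. For TD-SVRG they obtain $(1-\gamma)^{-1}\pi_{\min}^{-1}$. Theorem 3 lowers the former to $(1-\gamma)^{-2}\pi_{\min}^{-1}$, so the two guarantees differ by only one factor of the horizon.

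## 7 Conclusions

We have shown that the worst-case condition term of primal-dual SVRG and SAGA is $\Theta(\mathcal K)$ on general data and $\Theta(\kappa_w/(1-\gamma)^2)$ on on-policy data. The lower bounds concern mean-square convergence of these two algorithms, with uniform sampling and constant step sizes. They are not oracle lower bounds, and they do not address the additive term $n$.

Eligibility traces remain open. With traces, the dual noise no longer points along the features that provide the damping, and our upper bound relies on that alignment.

## A Analysis of the mean dynamics

Write $s=\sigma_\theta$, $h=\sigma_w$, $g=\sqrt{sh}$ and $\varepsilon=\max\{s,h\}$. We use the scaled error $z=(x,y)$, where

$$x=(\theta-\theta_\star)/\sqrt s,\qquad y=(w-w_\star)/\sqrt h .$$

Define $p_t=\sqrt s\,(\psi_t,0)$ and $q_t=\sqrt h\,(0,\phi_t)$, and let

$$D_t=\operatorname{diag}(s\rho I,0)+q_tq_t^\top,\qquad G_t=D_t+q_tp_t^\top-p_tq_t^\top .$$

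Put $D=\operatorname{avg}_tD_t$ and $M=I-\operatorname{avg}_tG_t$. Assumption 1 gives

$$\|p_t\|^2\le s,\qquad\|q_t\|^2\le h,\qquad D_t^2\preceq\varepsilon D_t,\qquad \operatorname{avg}_tq_tq_t^\top\preceq D.\tag{4}$$

For a sequence $(a_k)$, write $\delta_ta_k=a_k-a_{\tau(k,t)}$ and $\Delta a_k=a_{k+1}-a_k$. For vectors $V_1,\dots,V_n$, write $[V_t]_k=V_{t_k}-\operatorname{avg}_tV_t$. Then (1) becomes

$$z_{k+1}=Mz_k+\xi_k,\qquad \xi_k=-[G_t\,\delta_tz_k]_k .\tag{5}$$

The vectors $\xi_k$ are martingale differences. We first study (5) without them.

**Lemma 1.** *There are absolute constants $\varepsilon_0,c_1\in(0,1/4]$ with the following property. Let $s=\kappa_\theta/T$ and $h=\kappa_w/T$ be at most $\varepsilon_0$. Put $\beta=e^{-c_1/T}$ and*

$$\mathcal L(W)=\sum_{j\ge0}\beta^{-j-1}M^jW(M^j)^\top .$$

*(a) We have $\sum_k(M^k)^\top DM^k\preceq O(1)I$, $\ \sum_k(M^k)^\top M^k\preceq O(T)I$, and $\|M^k\|\lesssim\beta^k$.*

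*(b) Let $Z\succeq0$ be block diagonal with respect to $(x,y)$, and suppose $\sum_k(M^k)^\top ZM^k\preceq aI$. Then $\mathcal L(Z)\preceq O(a)I$, and $\operatorname{tr}(Z\mathcal L(W))\lesssim a\operatorname{tr}W$ for every $W\succeq0$.*

*Proof.* Let $z_k=M^kz_0$ with $\|z_0\|=1$, so that

$$\Delta x=-s\rho x+gA^\top y,\qquad \Delta y=-gAx-hCy .$$

**Step 1: total damping.** Put $e=z^\top Dz=s\rho\|x\|^2+hy^\top Cy$ and $f=g^2\|Ax\|^2$. We have $\|A\|\le1$, $\|C\|\le1$ and $\|A^\top y\|^2\le y^\top Cy$. Hence

$$\|gA^\top y\|^2\le se,\quad\|hCy\|^2\le he,\quad\|\Delta x\|^2\le2se,\quad\|\Delta y\|^2\le2f+2he.\tag{6}$$

It follows that

$$\Delta\|z\|^2=-2e+\|\Delta x\|^2+\|\Delta y\|^2\le-2e+2f+4\varepsilon e,$$

$$\Delta(gy^\top Ax)=\Delta y^\top(gAx)+(gA^\top y)^\top\Delta x+g\,\Delta y^\top A\,\Delta x\le-f+O(\sqrt\varepsilon)(e+f).$$

The energy $\|z\|^2+4gy^\top Ax$ lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$. For small $\varepsilon_0$, it decreases by at least $e+f$ at each step. Using also $e\ge h\lambda\|y\|^2=\|y\|^2/T$, we obtain

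$$\|z_k\|^2\le3,\qquad\sum_k(e_k+f_k)\le\tfrac32,\qquad\sum_k\|y_k\|^2\le\tfrac32T.\tag{7}$$

**Step 2: the primal block.** Eliminating $A^\top y$ between the two recursions gives

$$x=-g^{-1}H^{-1}A^\top C^{-1}\Delta y-s^{-1}H^{-1}\Delta x.\tag{8}$$

The matrix $U=H^{-1/2}A^\top C^{-1/2}$ has norm at most $1$. Put $\bar x=H^{-1/2}x/\sqrt s$ and $\bar y=UC^{-1/2}y/\sqrt h$. Then $\|\bar x\|^2\le T\|x\|^2$ and $\|\bar y\|^2\le T\|y\|^2$. Since $H\succeq\rho I$, we also have

$$\|\Delta\bar x\|^2=\bigl\|-\sqrt s\,\rho H^{-1/2}x+\sqrt h\,UC^{1/2}y\bigr\|^2\le2e .$$

Taking the inner product of (8) with $x$ gives $\|x\|^2=-\bar x^\top\Delta\bar y-\bar x^\top\Delta\bar x$, that is,

$$\|x_k\|^2=-\Delta\bigl(\bar x^\top\bar y+\tfrac12\|\bar x\|^2\bigr)_k+\Delta\bar x_k^\top\bar y_{k+1}+\tfrac12\|\Delta\bar x_k\|^2 .$$

Sum over $k$ and use (7). The first term telescopes to $O(T)$. The second contributes at most $(2\sum e_k)^{1/2}(T\sum\|y_k\|^2)^{1/2}=O(T)$, and the third contributes $O(1)$. Thus $\sum_k\|z_k\|^2\lesssim T$.

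**Step 3: exponential decay.** We argue as in Datko (1970). By (7), every power of $M$ has squared norm at most $3$. Therefore $(k+1)\|z_k\|^2\le3\sum_{j\le k}\|z_j\|^2\lesssim T$. Hence $\|M^k\|\le1/2$ for some $k=O(T)$, which completes (a).

**Step 4: weighted sums.** Under the hypothesis of (b), $\sum_{k\ge j}z_k^\top Zz_k\le a\|z_j\|^2\lesssim a\beta^{2j}$. Summation by parts gives

$$\sum_k\beta^{-k}z_k^\top Zz_k\lesssim a+a\sum_{j\ge1}(\beta^{-j}-\beta^{1-j})\beta^{2j}\lesssim a .$$

So $\sum_k\beta^{-k}(M^k)^\top ZM^k\preceq O(a)I$, which gives the trace bound. With $J=\operatorname{diag}(-I,I)$ we have $M^\top=JMJ$ and $JZJ=Z$. Conjugating by $J$ gives the bound on $\mathcal L(Z)$. ∎

## B Analysis of SVRG and SAGA

We use the parameters of Theorem 1. For large $c_0$, Lemma 1 applies and $T\ge n$, so $\beta\ge e^{-1/(4n)}$.

### B.1 Distance to the reference point

**Lemma 2.** *Let $a_k$ be a vector determined by $t_0,\dots,t_{k-1}$. Fix a sample $t$ and a horizon $m$. Hypotheses and conclusions below are for all $k\le m$.*

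*(a) If $\mathbb E\,a_ka_k^\top\preceq\beta^k\Sigma$, then $\mathbb E(\delta_ta_k)(\delta_ta_k)^\top\preceq O(\beta^k)\Sigma$.*

*(b) Write $\Delta a_k=a_k'+a_k''$, where $a_k'$ is the conditional mean given $t_0,\dots,t_{k-1}$. If $\mathbb E\|a_k'\|^2\le\beta^kR'$ and $\mathbb E\|a_k''\|^2\le\beta^kR''$, then*

$$\mathbb E\|\delta_ta_k\|^2\lesssim\beta^k(n^2R'+nR'').$$

*Proof.* For SVRG, the delay $k-\tau(k,t)$ is deterministic and less than $n$, and $\beta^{-n}=O(1)$. This gives (a). For (b), apply Cauchy–Schwarz to the sum of the $a_j'$ and orthogonality to the sum of the $a_j''$.

For SAGA, the event that $j$ is the last visit to $t$ before time $k$ is independent of $a_j$. Hence the second moment of $a_{\tau(k,t)}$ is at most

$$\Bigl[(1-\tfrac1n)^k+\sum_{j<k}\tfrac1n(1-\tfrac1n)^{k-1-j}\beta^j\Bigr]\Sigma\preceq O(\beta^k)\Sigma ,$$

which gives (a).

For (b) we use a recursion of the kind in Reddi et al. (2016). We have $\delta_ta_{k+1}=\Delta a_k+\mathbf 1_{t_k\ne t}\,\delta_ta_k$. In the squared norm, the expected cross term is

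$$2\,\mathbb E\langle a_k',\delta_ta_k\rangle-2\,\mathbb E\langle\Delta a_k,\mathbf 1_{t_k=t}\,\delta_ta_k\rangle\le4n\,\mathbb E\|a_k'\|^2+4\,\mathbb E\|\Delta a_k\|^2+\tfrac1{2n}\mathbb E\|\delta_ta_k\|^2 .$$

Therefore

$$\mathbb E\|\delta_ta_{k+1}\|^2\le(1-\tfrac1{2n})\,\mathbb E\|\delta_ta_k\|^2+O(\beta^k)(nR'+R'').$$

Iterating from $\delta_ta_0=0$ proves (b). ∎

### B.2 Proof of Theorem 1

Define two processes by $u_0=z_0$, $v_0=0$ and

$$u_{k+1}=Mu_k+\xi_k^u,\qquad \xi_k^u=-[D_t\,\delta_tu_k+q_tp_t^\top\delta_tz_k]_k,$$

$$v_{k+1}=Mv_k+\xi_k^v,\qquad \xi_k^v=-[D_t\,\delta_tv_k-p_tq_t^\top\delta_tz_k]_k .$$

By (5) and induction, $z_k=u_k+v_k$. Both noises are martingale differences. The conditional second moment of $[V_t]_k$ is at most $\operatorname{avg}_tV_tV_t^\top$.

Fix a horizon $m$. We define three finite quantities, with $k$ ranging over $0,\dots,m$:

- $\alpha$ is the least number with $\mathbb E\,u_ku_k^\top\preceq\alpha\beta^kI$ for all $k$;
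- $\nu$ is the least trace of a matrix $W$ with $\mathbb E\,\xi_k^v(\xi_k^v)^\top\preceq\beta^kW$ for all $k$;
- $\chi$ is the least number with $\mathbb E(p_t^\top\delta_tz_k)^2\le\chi\beta^k$ for all $k$ and $t$.

Let $W$ attain $\nu$, and put $\Sigma=\mathcal L(W)$. Orthogonality of martingale differences and Lemma 1 give

$$\mathbb E\,v_kv_k^\top\preceq\beta^k\Sigma,\qquad\operatorname{tr}(D\Sigma)\lesssim\nu,\qquad\operatorname{tr}\Sigma\lesssim T\nu.\tag{9}$$

**Bounding $\nu$.** By Lemma 2(a),

$$\mathbb E\,\xi_k^v(\xi_k^v)^\top\preceq O(\beta^k)\operatorname{avg}_t\Bigl(D_t\Sigma D_t+(h\alpha+q_t^\top\Sigma q_t)\,p_tp_t^\top\Bigr).$$

The average does not depend on $k$, so $\nu$ is at most a constant times its trace. By (4) and (9), $\nu\lesssim\varepsilon\nu+sh\alpha$. Since $\varepsilon\le1/c_0$, for large $c_0$ we get

$$\nu\lesssim sh\alpha.\tag{10}$$

**Bounding $\chi$.** Lemma 2(a) gives $\mathbb E(p_t^\top\delta_tu_k)^2\lesssim s\alpha\beta^k$. Let $v^x$ be the primal block of $v$, so that $(p_t^\top\delta_tv_k)^2\le s\|\delta_tv_k^x\|^2$. We estimate this norm in two ways.

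First, Lemma 2(a) and (9) give $\mathbb E\|\delta_tv_k^x\|^2\lesssim T\nu\beta^k$. Second, by (6), the conditional mean of $\Delta v_k^x$ has squared norm at most $2s\,v_k^\top Dv_k$. So Lemma 2(b) applies with $R'\lesssim s\nu$ and $R''=\nu$. Together with (10), these estimates give

$$\chi\lesssim s\alpha+\Lambda\alpha,\qquad\text{where }\ \Lambda=s^2h\min\{T,\ n+sn^2\}.\tag{11}$$

**Bounding $\alpha$.** By Lemma 2(a) and (4),

$$\mathbb E\,\xi_k^u(\xi_k^u)^\top\preceq O(\beta^k)\operatorname{avg}_t\bigl(\alpha D_t^2+\chi\,q_tq_t^\top\bigr)\preceq O(\beta^k)(\varepsilon\alpha+\chi)D .$$

Lemma 1 gives $\mathcal L(D)\preceq O(1)I$ and $\|M^k\|^2\lesssim\beta^k$. With (11), it follows that

$$\alpha\lesssim\|z_0\|^2+(\varepsilon+\Lambda)\alpha.\tag{12}$$

**Conclusion.** Our step sizes satisfy

$$s^2hT=\frac{\kappa_\theta^2\kappa_w}{T^2},\qquad s^3hn^2=\frac{n^2\kappa_\theta^3\kappa_w}{T^4},\qquad s^2hn\le\frac{sh+s^3hn^2}2 .$$

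Since $T\ge c_0\Gamma$, the first quantity is at most $c_0^{-2}$ or the second is at most $c_0^{-4}$. In either case $\Lambda\lesssim c_0^{-2}$. For large $c_0$, (12) therefore gives $\alpha\lesssim\|z_0\|^2$, uniformly in $m$.

Finally, $d\lambda\le\operatorname{tr}C\le1$, so $d\le T$. By (9) and (10),

$$\mathbb E\|z_k\|^2\le2\beta^k(2d\alpha+\operatorname{tr}\Sigma)\lesssim T\beta^k\|z_0\|^2 .$$

The theorem follows because $\|z_k\|^2=T\mathcal E_k$. ∎

## C Analysis of the hard dataset

In this appendix $s,h>0$ are arbitrary and $\rho=0$. For SAGA we set $N=n$.

When $A$ and $C$ are diagonal, $M$ splits into one $2\times2$ block per coordinate. The block with diagonal entries $A_{ii},C_{ii}>0$ acts by

$$\Delta x=\omega y,\qquad\Delta y=-\omega x-\eta y,\qquad\text{where }\ \omega=gA_{ii},\quad\eta=hC_{ii}.\tag{13}$$

Note that $\omega^2/\eta=sH_{ii}$. We add a subscript to $\omega$ and $\eta$ when the block matters.

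### C.1 Constraints from the mean

**Lemma 3.** *If the block (13) has spectral radius $r<1$, then*

$$2(1-r)\le\eta<4,\qquad\tfrac12(1-r)\le sH_{ii}<1 .$$

*Proof.* The block has trace $2-\eta>-2$ and determinant $1-\eta+\omega^2<1$. This gives both upper bounds. Write its eigenvalues as $1-\zeta_1$ and $1-\zeta_2$, so that $\operatorname{Re}\zeta_j\ge1-r$. The lower bounds follow from $\eta=\zeta_1+\zeta_2$ and $\eta/\omega^2=1/\zeta_1+1/\zeta_2$. ∎

Suppose that a run on the dataset (3) has time constant $K$, and put $T=4KN/(n+N)$. Within an SVRG epoch, $\|z_k\|$ is at most a fixed multiple of its value at the start of the epoch. So for both algorithms, $\mathbb E\|z_k\|^2\le R'e^{-2k/T}$ for some finite $R'$ and all $k$.

We have $\mathbb E z_k=M^kz_0$. In each block, the initial vector has $x\ne0$ and $y=0$, so it and its image under $M$ span the block. Every block therefore has spectral radius $r\le e^{-1/T}$. Applying Lemma 3 to blocks 1 and 2 gives

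$$h<20/3,\qquad s<5.\tag{14}$$

In block 3, $1-r\le h\lambda/2<1/2$, so $1/T\le\log(1/r)\le2(1-r)$. Lemma 3 then gives

$$s\ge\frac{\kappa_\theta}{4T},\qquad h\ge\frac{\kappa_w}{T}.\tag{15}$$

Since $T\le4K$, (14) and (15) already show that $K\gtrsim\kappa_\theta+\kappa_w$.

### C.2 The reference point cannot follow a fast mode

We define a smoothing operator $P$ on $\ell^2(\mathbb Z)$. For SVRG, $P$ replaces a sequence by its mean on each interval $\{jN,\dots,jN+N-1\}$. For SAGA,

$$(Pf)_k=\frac1n\sum_{j<k}(1-\tfrac1n)^{k-1-j}f_j .$$

In both cases $\|P\|\le1$, and every $F\in\ell^2(\mathbb Z)$ satisfies

$$\|P\Delta F\|^2\le\frac4{N^2}\|F\|^2+\frac8N\|F\|\,\|\Delta F\|.\tag{16}$$

For SAGA this follows from $P\Delta F=(F-PF)/n$. For SVRG, telescoping gives $\|P\Delta F\|^2\le\frac4N\sum_jF_{jN}^2$. Comparing $F_{jN}^2$ with the mean of $F^2$ on its interval gives

$$\sum_jF_{jN}^2\le\frac{\|F\|^2}N+\sum_k|F_{k+1}^2-F_k^2|\le\frac{\|F\|^2}N+2\|F\|\,\|\Delta F\| ,$$

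and (16) follows.

**Lemma 4.** *Suppose the block (13) has spectral radius below $1$ and $N\omega\ge250$. Start it at any time, and extend its trajectory $(x,y)$ by zero before that time.*

*(a) If it starts at $(0,1)$, then $\|y-Py\|^2\ge1/(16\eta)$.*

*(b) If it starts at $(1,0)$ and $\eta\le\omega/6$, then $\|x-Px\|^2\ge1/(16\eta)$.*

*Proof.* Let $x_0\in\{0,1\}$ be the starting value of $x$. One step decreases $x^2+y^2$ by at most $2\eta y^2$, so $\|y\|^2\ge1/(2\eta)$. Summing the increments of $x^2$ and of $xy$ along the trajectory gives

$$-x_0^2=2\omega\langle x,y\rangle+\omega^2\|y\|^2,\qquad 0=-\omega\|x\|^2-(\eta+\omega^2)\langle x,y\rangle+\omega(1-\eta)\|y\|^2 .$$

Eliminating $\langle x,y\rangle$, we obtain

$$\|x\|^2=\Bigl(1-\frac{\eta-\omega^2}2\Bigr)\|y\|^2+\frac{\eta+\omega^2}{2\omega^2}x_0^2.\tag{17}$$

Recall that $\omega^2<\eta$ by Lemma 3.

In case (a), (17) gives $\|x\|\le\|y\|$. Set $f=y$, $F=x/\omega$ and $f'=0$.

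In case (b), $\omega^2<\eta\le\omega/6$ implies $\eta<1$, so (17) gives $\|y\|^2\le2\|x\|^2$. Set $f=x$, $F=-y/\omega$ and $f'=-(\eta/\omega)y$.

In both cases $f=\Delta F+f'$ on all of $\mathbb Z$, and

$$\|f\|^2\ge\frac1{4\eta},\qquad\|F\|\le\frac{\sqrt2}\omega\|f\|,\qquad\|f'\|\le\frac14\|f\|,\qquad\|\Delta F\|\le\frac54\|f\| .$$

By (16) and $N\omega\ge250$, we have $\|P\Delta F\|\le\|f\|/4$. Hence $\|Pf\|\le\|f\|/2$, and so $\|f-Pf\|^2\ge\|f\|^2/4\ge1/(16\eta)$. ∎

The next lemma connects $P$ to the algorithms. For a coordinate vector $e$, let $f^j$ be the response to the noise at time $j$. That is, $f_k^j=e^\top M^{k-1-j}\xi_j$ for $k>j$, and $f_k^j=0$ otherwise.

**Lemma 5.** *For the run of Section C.1 and every sample $t$,*

$$\frac14\sum_{j\ge0}\mathbb E\|f^j-Pf^j\|^2\le\sum_{k\ge0}\mathbb E(e^\top\delta_tz_k)^2<\infty .$$

*Proof.* We know that $\sum_k\mathbb E\|z_k\|^2<\infty$. This gives finiteness directly for SVRG. For SAGA, the independence used in Lemma 2 gives $\sum_k\mathbb E\|z_{\tau(k,t)}\|^2\le n\|z_0\|^2+\sum_k\mathbb E\|z_k\|^2$.

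For SVRG, $e^\top\delta_tz_k$ is a deterministic term plus $\sum_j(f_k^j-f^j_{\tau(k,t)})$. These terms are orthogonal in expectation. The mean is the best constant approximation on each epoch, so $\sum_k(f_k^j-f_{\tau(k,t)}^j)^2\ge\|f^j-Pf^j\|^2$. The claim follows.

For SAGA, $z_{\tau(k+1,t)}=z_{\tau(k,t)}+\mathbf 1_{t_k=t}\,\delta_tz_k$. Extend $z$ by zero to negative times. Solving the recursion gives

$$z_{\tau(k,t)}=(1-\tfrac1n)^kz_0+(Pz)_k+a_k,\qquad a_k=\sum_{j<k}(1-\tfrac1n)^{k-1-j}\bigl(\mathbf 1_{t_j=t}-\tfrac1n\bigr)\delta_tz_j .$$

The summands of $a_k$ are martingale differences. The indicator has variance at most $1/n$, and $\sum_l(1-1/n)^{2l}\le n$. Hence $\sum_k\mathbb E(e^\top a_k)^2\le\sum_k\mathbb E(e^\top\delta_tz_k)^2$.

Now $e^\top(\delta_tz_k+a_k)$ is a deterministic term plus $\sum_j(f^j-Pf^j)_k$. By orthogonality,

$$\sum_j\mathbb E\|f^j-Pf^j\|^2\le\sum_k\mathbb E\bigl(e^\top(\delta_tz_k+a_k)\bigr)^2\le4\sum_k\mathbb E(e^\top\delta_tz_k)^2 .\qquad∎$$

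### C.3 The feedback loop

**Lemma 6.** *For the run of Section C.1, either $s^2\le10^6c_*$ or $N\omega_2<250$.*

*Proof.* Suppose both statements fail. By (3),

$$\eta_1=\frac{3h}5,\qquad\eta_2=hc_*,\qquad\omega_1^2=\frac{sh}{25}\ \ge\ \omega_2^2=\frac{shc_*}5 .$$

By (14), $\eta_2^2/\omega_2^2=5hc_*/s<5hs/10^6<1/36$. So Lemma 4(a) applies to block 1, and Lemma 4(b) applies to block 2.

Let $\mathcal I$ be the set of the $2n/5$ samples of types 4 and 5. Use superscripts for blocks, and define

$$X=\sum_k\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E(\delta_tx_k^{(2)})^2,\qquad Y=\sum_k\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E(\delta_ty_k^{(1)})^2 .$$

Both are finite by Lemma 5. Since $\omega_2<2$, we have $N\ge2$. Thus $\delta_ty_1^{(1)}=-\omega_1x_0^{(1)}\ne0$, and $Y>0$.

For $t\in\mathcal I$, the first two blocks of $G_t\delta_tz_k$ are

$$\bigl(0,\ \pm g\,\delta_tx_k^{(2)}+h\,\delta_ty_k^{(1)}\bigr)\qquad\text{and}\qquad\bigl(\mp g\,\delta_ty_k^{(1)},\ 0\bigr).\tag{18}$$

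For samples of type 3, both blocks vanish. By Cauchy–Schwarz, a random vector that vanishes with probability at least $1/5$ has covariance at least $1/5$ of its second moment. So in each of the two blocks, the conditional covariance of $\xi_k$ is at least $\frac15\cdot\frac25$ times the second moment of (18) over $t\in\mathcal I$.

The quantity $\|f^j-Pf^j\|^2$ is a positive semidefinite quadratic form in one block of $\xi_j$. We may therefore insert these covariance bounds into Lemma 5 and apply Lemma 4. The constants multiply to $\frac14\cdot\frac2{25}\cdot\frac1{16}=\frac1{800}$. Using $(a+b)^2\ge a^2/2-b^2$ for block 1, we obtain

$$Y\ge\frac{\frac12shX-h^2Y}{800\,\eta_1},\qquad X\ge\frac{shY}{800\,\eta_2}.$$

With $h<20/3$, the first inequality gives $Y\ge sX/1000$. The second reads $X\ge sY/(800c_*)$. Since $0<Y<\infty$, we get $s^2\le8\cdot10^5c_*$, a contradiction. ∎

### C.4 Proof of Theorem 2

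We have shown that $K\gtrsim\kappa_\theta+\kappa_w$. This proves the theorem if $\Gamma\le\sqrt5\,\kappa_\theta$. Otherwise $c_*=(\kappa_\theta/\Gamma)^2$, and we consider the two cases of Lemma 6.

If $s^2\le10^6c_*$, then (15) gives

$$K\ge\frac T4\gtrsim\frac{\kappa_\theta}s\gtrsim\frac{\kappa_\theta}{\sqrt{c_*}}=\Gamma .$$

If $N\omega_2<250$, then (15) and $N/T\ge n/(4K)$ give

$$1\gtrsim N^2shc_*\gtrsim\frac{n^2\kappa_\theta\kappa_w}{K^2}\cdot\frac{\kappa_\theta^2}{\Gamma^2}\ge\frac{\Gamma^2}{K^2}.$$

The last step uses $\Gamma^4\le n^2\kappa_\theta^3\kappa_w$. In both cases $K\gtrsim\Gamma$. ∎

On this dataset the ratio of Du et al. is $h/s=8\kappa_w/5$. With that ratio, (14) gives $s\lesssim1/\kappa_w$, and (15) then gives $K\gtrsim\kappa_\theta\kappa_w$, as stated in Section 4.

## D Analysis of on-policy data

**Proof of Theorem 3(a).** Let $S=(A+A^\top)/2$. The on-policy condition and Cauchy–Schwarz give

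$$(1-\gamma)C\preceq S\preceq2C,\qquad\operatorname{avg}_t\psi_t\psi_t^\top=2S-C+\gamma^2\operatorname{avg}_t\phi_t'\phi_t'^\top\preceq2S.\tag{19}$$

In particular, $\|A\theta\|_{C^{-1}}\|\theta\|_C\ge\theta^\top S\theta\ge(1-\gamma)\|\theta\|_C^2$. Hence $H\succeq(1-\gamma)^2\lambda I$, which proves the claim about $\kappa_\theta$.

Lemmas 1 and 2 apply, because $T\ge n$ and $\varepsilon\le1/c_0$. Along a trajectory $z_k=M^kz_0$ with $\|z_0\|=1$,

$$\Delta(x^\top y)=-g\,x^\top Sx-h\,x^\top Cy+g\,y^\top Sy+\Delta x^\top\Delta y .$$

Let $Q=\sum_{k\le m}x_k^\top Sx_k$. Sum the identity and use (6), (7) and (19). This gives

$$gQ\lesssim1+\sqrt{\frac{hQ}{1-\gamma}}+\frac gh,\qquad\text{and hence}\qquad Q\lesssim\frac1{s(1-\gamma)}+\frac1h .$$

Put $Z=\operatorname{avg}_tp_tp_t^\top$. By (19), $z^\top Zz\le2s\,x^\top Sx$. Lemma 1(b) therefore gives

$$h\,\mathcal L(Z)\preceq O\Bigl(\frac h{1-\gamma}+s\Bigr)I\preceq O(1/c_0)\,I .$$

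Now return to the stochastic iteration (5). Let $\alpha$ be the least number with $\mathbb E\,z_kz_k^\top\preceq\alpha\beta^kI$ for all $k\le m$. By Lemma 2(a) and (4),

$$\mathbb E\,\xi_k\xi_k^\top\preceq O(\alpha\beta^k)\operatorname{avg}_tG_tG_t^\top\preceq O(\alpha\beta^k)(\varepsilon D+hZ).$$

Hence $\alpha\lesssim\|z_0\|^2+\alpha/c_0$. For large $c_0$ this gives $\alpha\lesssim\|z_0\|^2$, uniformly in $m$. Taking traces and using $d\le T$ completes the proof. ∎

**Proof of Theorem 3(b).** Take $d=2$. Half of the transitions alternate between the features $e_1/2$ and $-e_1/2$. The other half are self-loops at $\sqrt{2\lambda}\,e_2$. Let $r_t=\psi_t^\top\mathbf 1$. This dataset is on-policy and satisfies Assumption 1. Its matrices are diagonal, with

$$C=\operatorname{diag}\bigl(\tfrac18,\lambda\bigr),\qquad H=\operatorname{diag}\bigl(\tfrac18(1+\gamma)^2,\ (1-\gamma)^2\lambda\bigr).$$

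As in Section C.1, time constant $K$ forces both blocks to have spectral radius at most $e^{-1/(4K)}$. Lemma 3 gives $s<8$ from block 1. For the spectral radius $r$ of block 2, it then gives $1-r\le16(1-\gamma)^2\lambda\le1/2$. Thus

$$\frac1{4K}\le\log\frac1r\le2(1-r)\le32(1-\gamma)^2\lambda ,$$

so $K\gtrsim\kappa_w/(1-\gamma)^2$. ∎
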